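# Age of Information at a Single Link: Identifying Almost Every Finite Unsaturated Random Access Network with Four or More Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a random access network can be seen in the age of information (AoI) of one of its links. The setting is the bipolar model with Rayleigh fading, noise, slotted ALOHA and unit buffers with replacement, with known physical-layer and protocol parameters. Under the customary mean-field approximation, the AoI process of a link depends on the topology through one number. We show that the exact dynamics reveal far more whenever the packet arrival rate is below one. For almost every finite network, one infinite AoI sample path of one link determines the number of links and the distance from every transmitter to every receiver. With four or more links, though not with two or three, it determines all positions up to an isometry. For $n\ge3$ interferers placed uniformly in a bounded window, $T$ slots of the path carry $(3n/2+o(1))\log T$ nats about the topology, as much to first order as the complete record of all links. For the infinite Poisson network we prove a local version, under a mixing condition that covers every density and every arrival rate in $(1/2,1)$. Almost surely, every sufficiently small displacement of finitely many interferers changes the AoI statistics.

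## I. Introduction

The age of information (AoI) measures how old the newest update held by a receiver is [1]. When links share a spectrum, their ages are tied together, since a link that fails keeps its packet, transmits again, and thereby makes other links fail. Yang, Arafa, Quek and Poor [2], [3] studied this effect in a Poisson bipolar network whose transmitters keep only their latest packet. They decouple the queues by a mean-field approximation, after which the topology acts on a link only through its conditional success probability. Related works optimize the AoI or bound its spatial distribution [4], [5]. All of these go from the topology to the age. In the opposite direction, interference graphs have been learned from the transmissions and acknowledgements of all nodes [6], connectivity from the transmission times of all nodes [7], and hidden terminals from the joint statistics of many clients [8]. Jackson networks have recently been inferred from end-to-end data [9]. However, none of these results recovers a wireless network from one of its links. Nor does the general theory of hidden Markov models. It determines a minimal realization only up to a change of basis [10], and its generic identifiability theorems [11] allow an exceptional set that could contain every model arising from a network.

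In this paper, we ask what the mean-field approximation of [2] discards: how much of the topology is contained in the AoI process of one link? For almost every finite network with at least four links, known parameters and arrival rate below one, the answer is all of it, up to an isometry. This includes the positions of the other receivers, which cause no interference. To our knowledge the question has not been considered before. The proof rests on a feature of the protocol in [2]. Deliveries can only shrink the set of occupied buffers and arrivals can only enlarge it, and these two opposite triangular structures remove the unknown change of basis. We then treat the infinite Poisson network under a mixing condition, by moving finitely many links analytically into a large hole of the point process. There we obtain local identifiability only. Finally, we determine how fast the AoI accumulates information about the topology.

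## II. System Model

### A. Spatial Configuration and Physical Layer Parameters

We use the model of [2] without its mean-field assumption. Link $i$ is described by $z_i=(X_i,\psi_i)\in Z=\mathbb R^2\times S^1$. Its transmitter is at $X_i$ and its receiver is at $y_i=X_i+r(\cos\psi_i,\sin\psi_i)$. Link $0$ is the observed link, with $y_0=0$ and $X_0=(r,0)$. The other links are called *interferers*, and $\Phi$ denotes their configuration.

A *finite network* with $n$ interferers is a point of the set $D_n\subset Z^n$ on which no transmitter coincides with a receiver. This set is open and connected, because its complement is a finite union of closed submanifolds of codimension two. "Almost every" refers to Lebesgue measure. In the *infinite network*, $\Phi$ is a Poisson process on $Z$ with intensity $\lambda\,dX\,d\psi/2\pi$.

The transmit power is $P_{\rm tx}$, the path loss exponent is $\alpha>2$, and the noise power is $\sigma^2>0$. Fading is Rayleigh, independent across slots and across transmitter–receiver pairs. A transmission succeeds if its signal-to-interference-plus-noise ratio exceeds $\theta>0$. Put

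$$q=e^{-\theta r^\alpha\sigma^2/P_{\rm tx}},\qquad h_{ij}=\frac1{1+\|X_j-y_i\|^\alpha/(\theta r^\alpha)}\quad(i\ne j).\tag{1}$$

Given the set $\mathcal T$ of transmitting links, the links $i\in\mathcal T$ succeed independently, with probabilities $q\prod_{j\in\mathcal T\setminus\{i\}}(1-h_{ij})$. We call the $h_{ij}$ *couplings*. Knowing them is the same as knowing all transmitter–receiver distances.

### B. Temporal Configuration and Transmission Protocol

The topology is static and all buffers start empty. In each slot, each transmitter first receives a packet with probability $\xi\in(0,1]$, and a new packet overwrites a stored one. A link that now holds a packet is *busy*. A busy link transmits with probability $p\in(0,1]$, and a success empties its buffer. The network is *unsaturated* if $\xi<1$. The parameters $\xi,p,q,r,\theta,\alpha$ are known and common to all networks being compared.

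It is convenient to generate a slot from independent Bernoulli *marks*. Each link has an arrival mark, an access mark and a noise mark, with means $\xi$, $p$ and $q$. Each ordered pair has a blocking mark $B_{ij}$ with mean $h_{ij}$. A transmitting link $i$ succeeds if its noise mark is $1$ and $B_{ij}=0$ for every transmitting $j\neq i$. This gives the same law as above, and it makes sense for arbitrary couplings in $[0,1]$.

### C. Age of Information

Let $\Delta_0(1)=1$. If link $0$ delivers in slot $t$ a packet generated in slot $G$, then $\Delta_0(t+1)=t-G+1$. Otherwise $\Delta_0(t+1)=\Delta_0(t)+1$. The observer sees only

$$Y_T=(\Delta_0(1),\dots,\Delta_0(T+1)).$$

A delivery occurs in slot $t$ exactly when $\Delta_0(t+1)\le\Delta_0(t)$. Hence $Y_T$ shows the delivery times and the generation times of the delivered packets. We need only the shortest gaps between deliveries.

**Definition 1.** *The cycle following a delivery in slot $t$ has type*

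- $\mathsf a$ *if the next delivery is in slot $t+1$;*
- $\mathsf b$ *if it is in slot $t+2$ and carries a packet generated in slot $t+1$;*
- $\mathsf c$ *if it is in slot $t+2$ and carries a packet generated in slot $t+2$.*

*A word $w$ over $\{\mathsf a,\mathsf b,\mathsf c\}$, possibly empty, occurs at $t$ if link $0$ delivers in slot $t$ and the next $|w|$ cycles spell $w$. Let $\hat\varphi_T(w)$ be the number of occurrences at times $t\le T-2|w|$, divided by $T$. Its limit $\varphi(w)$ is the frequency of $w$.*

## III. Analysis

We first express the frequencies as matrix products. We then recover the couplings and the positions, and finally turn to the infinite network. The proofs are in the Appendix.

### A. Preliminaries

*1) Departure and arrival matrices:* Consider a finite network, and index matrices by subsets of $[n]=\{1,\dots,n\}$. Suppose that the set of busy interferers in a slot is $x$.

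- $M_0(x,x')$ is the probability that exactly the interferers in $x'$ hold a packet at the end of the slot, given that link $0$ is silent.
- $M_1(x,x')$ is the same probability, given that link $0$ transmits.
- $M_{\rm s}(x,x')$ is the probability that this happens and link $0$ succeeds, given that link $0$ transmits.

These entries are polynomials in the couplings. The three matrices lie in the incidence algebra

$$\mathcal A=\{M:\ M(x,x')=0\text{ unless }x'\subseteq x\}.$$

Their diagonal entries are positive, since $0<q<1$ and $h_{0j}<1$. They are therefore invertible in $\mathcal A$. Arrivals at the interferers are described by

$$R=R_1^{\otimes n},\qquad R_1=\begin{pmatrix}1-\xi&\xi\\0&1\end{pmatrix},$$

which is invertible exactly when $\xi<1$.

*2) Frequencies:* Let $P_k=M_kR$ for $k\in\{0,1,{\rm s}\}$. The matrix $F=(1-p)P_0+p(P_1-P_{\rm s})$ describes a slot in which link $0$ is busy and does not deliver. Define

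$$C_{\mathsf a}=\xi pP_{\rm s},\qquad C_{\mathsf b}=(1-\xi)FC_{\mathsf a},\qquad C_{\mathsf c}=\big(\xi F+(1-\xi)P_0\big)C_{\mathsf a}.\tag{2}$$

Write $C_w$ for the product along the word $w$, and $\mathbf 1$ for the all-ones column.

**Lemma 1.** *In a finite network with $\xi<1$, almost surely*

$$\varphi(w)=\pi C_w\mathbf 1\quad\text{for all }w,\tag{3}$$

*where $\pi$ is a nonzero row vector depending real-analytically on the couplings. Moreover, $\mathbb E(\hat\varphi_T(w)-\varphi(w))^2\le K/T$, where $K$ depends only on $n$, $\xi$ and $w$.*

*Proof:* See Appendix A.

*3) Regular networks:* The following explicit condition excludes accidental coincidences.

**Definition 2.** *A finite network is regular if both of the following hold.*

*(R1) The $2^n$ ratios $M_{\rm s}(x,x)/M_1(x,x)$ are distinct.*

*(R2) Whenever $x^+=x\cup\{j\}$ with $j\notin x$, the three vectors $\big(M_k(x,x),M_k(x^+,x),M_k(x^+,x^+)\big)$, $k\in\{0,1,{\rm s}\}$, are linearly independent.*

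**Lemma 2.** *For every $n$ and every choice of the parameters, almost every network in $D_n$ is regular.*

*Proof:* See Appendix B.

**Lemma 3.** *In a regular network with $\xi<1$, the matrices $U=P_0P_1^{-1}$ and $V=P_{\rm s}P_1^{-1}$ generate $\mathcal A$ as a unital algebra. The matrices $C_{\mathsf a},C_{\mathsf b},C_{\mathsf c}$ generate the full matrix algebra.*

*Proof:* See Appendix C.

### B. Finite Networks

With these lemmas we can recover every coupling, including those between two interferers.

**Theorem 1.** *Let $\xi<1$. Consider a regular network with $n$ interferers and any network with $n'\le n$ interferers. Suppose that their frequencies agree on all words of length less than $2^{n+1}$. Then $n'=n$, and after relabeling the interferers, $h'_{ij}=h_{ij}$ for all $i\ne j$.*

*Proof:* See Appendix D.

Call two networks *congruent* if they differ only by a relabeling of the interferers and possibly the reflection in the line through link $0$. Congruent networks have the same AoI law.

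**Theorem 2.** *Let $\xi<1$.*

*(i) If $n\ge3$, almost every network in $D_n$ has the following property. Any finite network that has the same frequencies, and that is regular or has at most $n$ interferers, is congruent to it.*

*(ii) If $n\in\{1,2\}$, almost every network in $D_n$ shares its AoI law with a network that is not congruent to it.*

*Proof:* See Appendix E.

For example, restrict the Poisson network to a bounded window, as in the simulations of [2], and let $\xi<1$. Map the AoI path to its frequencies, and then to any regular network having those frequencies. With probability one this returns the true number of links and the true couplings. When $n\ge3$, it returns the true network up to congruence.

**Remark 1.** *The condition $\xi<1$ is necessary. At $\xi=1$, deliveries are independent with probability $pq\prod_j(1-ph_{0j})$, and the AoI law depends on the topology through this number alone.*

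### C. The Infinite Poisson Network

We first record a differential form of Theorem 2.

**Lemma 4.** *Let $\xi<1$ and $n\ge3$. There are words $w_1,\dots,w_{3n}$ such that the Jacobian determinant of*

$$W_n=(\varphi(w_1),\dots,\varphi(w_{3n}))$$

*with respect to $(z_1,\dots,z_n)$ is nonzero almost everywhere on $D_n$.*

*Proof:* Consider the analytic map from $D_n$ to the frequencies of all words of length less than $2^{n+1}$. By Theorems 1 and 2, the fiber through almost every point is finite. If the maximal rank of the map were less than $3n$, the constant rank theorem would give infinite fibers on an open set. So some $3n\times3n$ minor is a nonzero analytic function on the connected set $D_n$. ∎

The same words work in the infinite network, provided that

$$\xi<1\qquad\text{and}\qquad p(1-\xi)<2\xi^2.\tag{4}$$

This condition does not involve $\lambda$. It holds for every $p$ when $1/2<\xi<1$.

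**Theorem 3.** *Assume (4), and let $\lambda>0$ and $n\ge3$. In the infinite network all frequencies exist almost surely, and the following statements hold.*

*(i) Almost surely, for every choice of $n$ interferers, the Jacobian of $W_n$ with respect to their $3n$ coordinates is nonsingular. Hence, for any finite set of interferers, every sufficiently small nonzero displacement of that set changes some frequency.*

*(ii) The random vector $W_n(\Phi)$ has a density on $\mathbb R^{3n}$.*

*Proof:* See Appendix F.

Since $n$ is arbitrary, part (ii) shows that the frequencies are not Lipschitz functions of any finite list of descriptors of the topology. Under the mean-field approximation, one descriptor suffices.

### D. Information Carried by the AoI

We can now quantify the contrast. Let $I$ denote mutual information in nats.

**Theorem 4.** *(i) If $\xi=1$, then $I(\Phi;Y_T)\le\log(T+1)$ for any distribution of $\Phi$.*

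*(ii) Let $\xi<1$. Let $n\ge3$ be fixed, and let the interferers be independent and uniform on $\mathcal W\times S^1$, where $\mathcal W$ is a bounded window of positive area. Then*

$$I(\Phi;Y_T)=\Big(\frac{3n}2+o(1)\Big)\log T.$$

*The same formula holds if $Y_T$ is replaced by the record of all arrivals, transmissions and deliveries of all links in the first $T$ slots.*

*(iii) In the infinite network under (4), $I(\Phi;Y_T)/\log T\to\infty$.*

*Proof:* See Appendix G.

## IV. An Example and Discussion

Take one interferer and $\xi<1$. As shown in Appendix D, the frequencies determine $P_1$ and $P_{\rm s}$ up to similarity. They therefore determine

$$\det P_1=(1-\xi)\big(1-pq(1-h_{10})\big),$$

$$\det P_{\rm s}=(1-\xi)q^2\big(1-ph_{01}-pq(1-h_{01})(1-h_{10})\big).$$

The first identity gives $h_{10}$, and the second then gives $h_{01}$. Thus link $0$ learns how much it disturbs the other receiver. Its transmissions keep the other buffer occupied, and the resulting retransmissions come back as interference. Theorem 1 says that in a regular network all such echoes can be separated, however many links they pass through.

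Two limitations should be stated. First, our results concern identifiability and the limit $T\to\infty$. The reconstruction uses matrices of order $2^n$ and frequencies of rare words, and we claim no practical bound on the observation time. In particular, the results do not conflict with the numerical accuracy of the average AoI reported in [2]. Second, we have not proved that the AoI determines the whole infinite network. Theorem 3 does not exclude large displacements or displacements of infinitely many links, and it needs (4).

## V. Conclusion

We have studied the inverse problem for the AoI in random access networks with unit buffers and known parameters. If updates arrive in every slot, the AoI of a link reveals one number. At any lower arrival rate, it reveals almost every finite network of four or more links, up to congruence. In the infinite Poisson network under (4), it locally determines any finite set of links when the others are held fixed. Global reconstruction of the infinite network, and the dependence of the observation time on the number of links, remain open.

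## Appendix

We use repeatedly that a nonzero real-analytic function on a connected manifold vanishes only on a null set. We also use that, under a $C^1$ map whose Jacobian determinant is nonzero almost everywhere, preimages of null sets are null.

### A. Proof of Lemma 1

Let $\eta_t$ record the buffer occupancies of all links at the end of slot $t$. With probability $\xi^{n+1}$ every link has an arrival, and then $\eta_t$ does not depend on $\eta_{t-1}$. So this Markov chain has a unique stationary law. That law solves a nonsingular linear system and is therefore analytic in the couplings.

Let $\chi_t$ indicate that $w$ occurs at $t$, and let $\varphi(w)$ be its stationary mean. With $\kappa=1-\xi^{n+1}$, and a constant $K'$ independent of the couplings,

$$\big|\mathbb E[\chi_t\mid\text{slots }1,\dots,s]-\varphi(w)\big|\le K'\kappa^{t-s},\qquad s<t.\tag{5}$$

The variable $\chi_t$ is determined by the slots up to $t+2|w|$. Hence $\mathbb E[(\chi_t-\varphi(w))(\chi_{t'}-\varphi(w))]$ decays exponentially in $|t-t'|$, which gives the mean-square bound. The Borel–Cantelli lemma gives almost sure convergence along perfect squares. Monotonicity of the counts extends it to all $T$.

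Let $\pi(x)$ be the stationary probability that link $0$ delivers in a slot and that the busy interferers in the next slot are $x$. Then $\pi\mathbf 1\ge\xi pq\prod_j(1-h_{0j})>0$. After a delivery, the buffer of link $0$ is empty. The three cycle types arise as follows.

- Type $\mathsf a$ consists of an arrival and a delivery, with matrix $\xi pP_{\rm s}$.
- Type $\mathsf b$ consists of an arrival without delivery, then a delivery without arrival, with matrix $\xi F\cdot(1-\xi)pP_{\rm s}$.
- Type $\mathsf c$ consists of any slot without delivery, then an arrival and a delivery, with matrix $(\xi F+(1-\xi)P_0)\cdot\xi pP_{\rm s}$.

These are the matrices in (2), and the Markov property gives (3). ∎

### B. Proof of Lemma 2

After clearing denominators, regularity requires finitely many analytic functions on $D_n$ to be nonzero. It suffices to show that none of them vanishes identically.

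Fix interferer $j$, and move the others to infinity and away from each other. All couplings except $h_{0j}$ and $h_{j0}$ tend to zero. In the limit, every other busy interferer keeps its packet independently with probability $1-pq$.

Put $\gamma=pq(1-h_{j0})<p$. For $j\notin x$, the vectors in (R2) tend to $(1-pq)^{|x|}$ times the rows of

$$\begin{pmatrix}1&pq&1-pq\\1&\gamma&1-\gamma\\q&q\gamma(1-h_{0j})&q\big(1-ph_{0j}-\gamma(1-h_{0j})\big)\end{pmatrix}.$$

Adding the second column to the third and subtracting the first turns the third into $(0,0,-pqh_{0j})^{\mathsf T}$. The determinant is therefore $p^2q^2h_{0j}h_{j0}>0$. This settles (R2).

In the same limit, the ratio in (R1) tends to $q$ if $j\notin x$. If $j\in x$, it tends to

$$q\Big(1-h_{0j}\frac{p-\gamma}{1-\gamma}\Big)<q.$$

Given two distinct sets, choose $j$ in exactly one of them. This settles (R1). ∎

### C. Proof of Lemma 3

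Let $\delta_x$ be the standard basis vectors and $E_{x,x'}$ the matrix units. Put

$$\mathcal F_x=\operatorname{span}\{\delta_{x'}:x'\supseteq x\}.$$

Every element of $\mathcal A$ preserves $\mathcal F_x$, and also its subspace spanned by the $\delta_{x'}$ with $x'\supsetneq x$.

The arrival matrix cancels in $U$ and $V$, so $U=M_0M_1^{-1}$ and $V=M_{\rm s}M_1^{-1}$ lie in $\mathcal A$. By (R1), $V$ has distinct diagonal entries. Its eigenvector for the eigenvalue $V(x,x)$ therefore lies in $\mathcal F_x$ and has nonzero $x$-coordinate. The matrix $L$ with these eigenvectors as columns is an invertible element of $\mathcal A$. Put $\tilde V=L^{-1}VL$ and $\tilde U=L^{-1}UL$. Then $\tilde V$ is diagonal with distinct entries, so polynomials in $\tilde V$ give every $E_{x,x}$.

No set lies strictly between $x$ and $x^+$. Hence taking the $2\times2$ block indexed by $\{x,x^+\}$ is an algebra homomorphism on $\mathcal A$. By (R2), the blocks of $M_1,M_0,M_{\rm s}$ are linearly independent. So are those of $\mathrm{Id},U,V$, and so are those of $\mathrm{Id},\tilde U,\tilde V$. These three blocks cannot all be diagonal, so $\tilde U(x^+,x)\ne0$.

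Thus $E_{x^+,x^+}\tilde UE_{x,x}$ is a nonzero multiple of $E_{x^+,x}$. Products of these units give all $E_{x,x'}$ with $x'\subseteq x$. Since $L\mathcal AL^{-1}=\mathcal A$, the matrices $U$ and $V$ generate $\mathcal A$.

Next, (2) can be inverted:

$$P_{\rm s}=\frac{C_{\mathsf a}}{\xi p},\quad F=\frac{C_{\mathsf b}C_{\mathsf a}^{-1}}{1-\xi},\quad P_0=\frac{C_{\mathsf c}C_{\mathsf a}^{-1}-\xi F}{1-\xi},\quad P_1=P_{\rm s}+\frac{F-(1-p)P_0}{p}.\tag{6}$$

The inverse of a matrix is a polynomial in that matrix. So the algebra generated by $C_{\mathsf a},C_{\mathsf b},C_{\mathsf c}$ contains $U$ and $V$, hence $\mathcal A$, and hence $R=M_1^{-1}P_1$. It then contains

$$E_{x,\emptyset}\,R\,E_{[n],x'}=\xi^nE_{x,x'}$$

for all $x$ and $x'$. ∎

### D. Proof of Theorem 1

Primes on matrices refer to the second network.

*Step 1: a similarity.* This step is the classical realization argument [10]. Put $N=2^n$. The spaces $\operatorname{span}\{C_w\mathbf 1:|w|\le k\}$ grow strictly with $k$ until they become invariant under the three generators. By Lemma 3 they equal $\mathbb R^N$ at $k=N-1$. The same holds for the rows $\pi C_w$.

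We can therefore form an invertible matrix $O$ from $N$ rows $\pi C_w$, and an invertible matrix $H$ from $N$ columns $C_w\mathbf 1$, using words of length less than $N$. Form $O'$ and $H'$ from the same words. The hypothesis gives, for each letter $\ell$,

$$OH=O'H',\qquad OC_\ell H=O'C'_\ell H',\qquad O\mathbf 1=O'\mathbf 1.$$

The first identity forces $2^{n'}\ge N$. So $n'=n$, and $O'$ and $H'$ are invertible. The matrix $S=H'H^{-1}=O'^{-1}O$ satisfies $SC_\ell=C'_\ell S$ and $S\mathbf 1=\mathbf 1$. By (6),

$$SP_k=P'_kS,\qquad k\in\{0,1,{\rm s}\}.\tag{7}$$

*Step 2: departures identify the links.* By Lemma 3 and (7), $S\mathcal AS^{-1}$ is generated by $U',V'\in\mathcal A$. Comparing dimensions gives $S\mathcal AS^{-1}=\mathcal A$. We now use the standard fact that an incidence algebra determines its partial order [12], in the following concrete form.

The $\mathcal A$-invariant subspaces are exactly the sums of spaces $\mathcal F_x$. Indeed, invariance under all $E_{x,x}$ forces a subspace to be spanned by standard basis vectors, and $\mathcal A\delta_x=\mathcal F_x$. The $\mathcal F_x$ are exactly the nonzero invariant subspaces that are not sums of strictly smaller ones.

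Hence $S$ permutes the $\mathcal F_x$. Since $\mathcal F_x\subseteq\mathcal F_{x'}$ exactly when $x\supseteq x'$, this permutation is an automorphism of the lattice of subsets of $[n]$. It is therefore induced by a permutation of $[n]$.

Relabel the second network accordingly, which leaves $R$ and $\mathbf 1$ unchanged. We now have $S\mathcal F_x=\mathcal F_x$ for every $x$.

*Step 3: arrivals remove the remaining freedom.* Put $\mathcal G_x=R^{-1}\mathcal F_x$. Both $M_1$ and $M'_1$ map $\mathcal F_x$ onto itself, so

$$\mathcal G_x=P_1^{-1}\mathcal F_x=P_1'^{-1}\mathcal F_x.$$

By (7), $S\mathcal G_x=P_1'^{-1}S\mathcal F_x=\mathcal G_x$.

Let $e_1=(0,1/\xi)^{\mathsf T}$ and $e_0=(1,1-1/\xi)^{\mathsf T}$. Then

$$e_0+e_1=(1,1)^{\mathsf T},\qquad R_1e_0=(\xi-1)e_1.$$

Let $f_x$ be the tensor product with factor $e_1$ at each $j\in x$ and factor $e_0$ elsewhere. The $f_x$ form a basis, $\sum_xf_x=\mathbf 1$, and

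$$\mathcal F_x=\operatorname{span}\{f_{x'}:x'\supseteq x\},\qquad\mathcal G_x=\operatorname{span}\{f_{x'}:x'\cap x=\emptyset\}.$$

So $\mathcal F_x\cap\mathcal G_{[n]\setminus x}$ is the line through $f_x$, and $S$ is diagonal in this basis. Since $S\mathbf 1=\mathbf 1$, we obtain $S=\mathrm{Id}$.

*Step 4: the couplings.* Now (7) gives $M_k=M'_k$ for each $k$. For distinct $i,j\in[n]$,

$$M_1(\{j\},\emptyset)=pq(1-h_{j0}),\qquad\sum_{x}M_{\rm s}(\{j\},x)=q(1-ph_{0j}),$$

$$\sum_{x\not\ni i}M_0(\{i,j\},x)=pq(1-ph_{ij}).$$

Hence all couplings agree. ∎

### E. Proof of Theorem 2

What remains is a rigidity problem for a complete bipartite framework; compare [13], [14]. Our frameworks are not generic, because all links have length $r$, so we argue directly.

*(i)* By Lemma 2 we may assume that the given network is regular. Apply Theorem 1, exchanging the two networks if the second is larger and therefore regular. After relabeling, $\|X'_j-y'_i\|=\|X_j-y_i\|$ for all $0\le i,j\le n$.

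Put $v_j=X_j-X_0$. The identity

$$-2\langle y_i,v_j\rangle=\|X_j-y_i\|^2-\|X_j-y_0\|^2-\|X_0-y_i\|^2+r^2$$

shows that the two networks have the same matrix $(\langle y_i,v_j\rangle)_{i,j\in[n]}$. For almost every network this matrix has rank two. Its rank-two factorizations are then related by some $A\in GL_2(\mathbb R)$, with $y'_i=Ay_i$ and $v'_i=A^{-\mathsf T}v_i$. Each interferer must satisfy

$$\|Ay_i-X_0\|^2=\|y_i-X_0\|^2,\qquad\|A^{-\mathsf T}v_i+X_0\|^2=\|v_i+X_0\|^2.\tag{8}$$

Each equation in (8) holds identically only when $A$ is orthogonal and fixes $X_0$. For those two matrices, the networks are congruent.

For any other $A$, (8) confines $y_i$ and $X_i$ to the zero sets $\Gamma_1$ and $\Gamma_2$ of nonzero polynomials of degree at most two. The circle of radius $r$ about $y$ meets $\Gamma_2$ in finitely many points unless it equals $\Gamma_2$, which happens for at most one $y$. So the admissible $z_i$ form a semialgebraic set of dimension at most one.

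Consequently, the pairs $(A,z)$ that satisfy (8) for all $i$, with $A$ not one of the two exceptions, form a semialgebraic set of dimension at most $4+n$. Since $4+n<3n$ for $n\ge3$, its projection to $D_n$ is null.

*(ii)* Let $d:Z^n\to\mathbb R^{n(n+1)}$ list the squared distances $\|X_j-y_i\|^2$, $i\ne j$. Networks with the same value of $d$ have the same AoI law. If the maximal rank of $d$ is less than $3n$, as it must be for $n=1$, then almost every network lies in an infinite fiber, and we are done.

Otherwise $n=2$, and $d$ is a proper map between six-dimensional manifolds with Jacobian nonzero almost everywhere. We use a parity argument in the spirit of [14]. Let $\Sigma$ be the image under $d$ of the configurations fixed by the reflection. It is closed and semialgebraic of dimension at most two, so $\mathbb R^6\setminus\Sigma$ is connected.

The reflection acts freely on $d^{-1}(\mathbb R^6\setminus\Sigma)$, and $d$ induces a proper map from the quotient manifold to $\mathbb R^6\setminus\Sigma$. This map omits all vectors with a negative coordinate, so its degree modulo two is zero. Every regular value thus has an even number of preimages in the quotient.

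By Sard's theorem, almost every network maps to a regular value outside $\Sigma$. It therefore shares $d$ with a network that is neither itself nor its reflection. The two could be congruent only through exchanging the interferers, which requires $h_{01}=h_{02}$. This happens only on a null set. ∎

### F. Proof of Theorem 3

*Step 1: a contraction that is uniform in the geometry.* We use the Dobrushin–Vasershtein method [15]. Take any countable set of links, with couplings in $[0,1]$ such that $\sum_jh_{ij}<\infty$ for each $i$. The Poisson network has this property almost surely, since $\alpha>2$.

For a continuous complex function $f$ of the end-of-slot buffer state $\eta$, let $\operatorname{osc}_jf$ be its largest change when only $\eta_j$ is altered. Put

$$|f|_*=\sum_j\operatorname{osc}_jf,\qquad\|f\|=\sup|f|+|f|_*.$$

Let $\mathcal B$ be the Banach space on which this norm is finite. By continuity, $|f(\eta)-f(\eta')|\le\sum_{j:\eta_j\ne\eta'_j}\operatorname{osc}_jf$.

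Let $Q$ be the one-slot transition operator. For $o\in\{0,1\}^2$, let $Q^o$ be its restriction to the event that the arrival and delivery indicators of link $0$ equal $o$. Thus $Q=\sum_oQ^o$. These operators preserve continuity, because each row of blocking marks almost surely has finitely many ones.

Run one slot with the same marks from two states that differ only at $j$. The outcome at $j$ differs with probability at most $c_{jj}=1-\xi$. The outcome at $i\ne j$ can differ only if all of the following hold:

- link $j$ has no arrival;
- the access marks of $i$ and $j$ are $1$, and $B_{ij}=1$;
- no $k\ne i,j$ has an arrival, access mark $1$, and $B_{ik}=1$.

This has probability

$$c_{ij}=(1-\xi)p^2h_{ij}\prod_{k\ne i,j}(1-\xi ph_{ik}).$$

Hence $\sum_{j\ne i}c_{ij}$ equals $(1-\xi)p/\xi$ times the probability that exactly one event occurs, among independent events of probabilities $a_k=\xi ph_{ik}$.

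If all $a_k\le1/2$, that probability is at most the probability of an odd count, which is $\frac12(1-\prod_k(1-2a_k))\le\frac12$. If some $a_k>1/2$, conditioning on that event bounds it by $\max(a_k,1-a_k)\le\xi p$. Therefore

$$\sum_jc_{ij}\le\kappa:=(1-\xi)\Big(1+\max\Big\{\frac p{2\xi},\,p^2\Big\}\Big).$$

If the maximum is $p/(2\xi)$, then $\kappa<1$ by (4). Otherwise $\xi>1/2$, and $\kappa\le2(1-\xi)<1$.

The coupling gives $\operatorname{osc}_jQf\le\sum_ic_{ij}\operatorname{osc}_if$. For $Q^o$ there is an additional term of at most $c_{0j}\sup|f|$. Summing over $j$ yields

$$|Qf|_*\le\kappa|f|_*,\qquad\|Q^o\|\le2.\tag{9}$$

Let $g_w(\eta)$ be the probability that $w$ occurs at the next slot. It is a finite sum of products of the $Q^o$ applied to the constant function $1$. By (9), $Q^tg_w$ converges uniformly and exponentially fast to the constant

$$\varphi(w)=g_w(\mathbf 0)+\sum_{t\ge0}\big((Q-\mathrm{Id})Q^tg_w\big)(\mathbf 0),\tag{10}$$

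where $\mathbf 0$ is the empty state. Thus (5) holds with constants independent of the couplings. As in Appendix A, the frequencies exist almost surely, and their mean-square error is $O(1/T)$ uniformly in the network.

*Step 2: analyticity in the couplings.* Single out links $0,\dots,n$. Let $\mathcal E$ be the set of ordered pairs of distinct links that involve at least one of them. Regard their couplings as a vector

$$u\in\mathcal K=\ell^1(\mathcal E)\cap[0,1]^{\mathcal E},$$

and keep all other couplings fixed. For a finite set $\beta\subset\mathcal E$, let $Q^o_\beta$ be the operator obtained when $u$ is the indicator of $\beta$. Conditioning on the blocking marks in $\mathcal E$ gives

$$Q^o(u)=\sum_\beta\ \prod_{e\in\beta}u_e\prod_{e\notin\beta}(1-u_e)\ Q^o_\beta.\tag{11}$$

Step 1 allows couplings equal to $0$ or $1$, so $\|Q^o_\beta\|\le2$. For complex $u\in\ell^1(\mathcal E)$, the weights in (11) sum to one. Their absolute values sum to

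$$\prod_e(|u_e|+|1-u_e|)\le\exp\big(2\operatorname{dist}(u,\mathcal K)\big).$$

Thus (11) defines an entire function of $u$ with values in the bounded operators on $\mathcal B$. It is bounded by $2e^2$ within distance one of $\mathcal K$, and $Q(u)1=1$.

Cauchy's estimate gives $\|Q(u)-Q(u^\circ)\|\le K\|u-u^\circ\|_1$ for $u^\circ\in\mathcal K$ and $\|u-u^\circ\|_1\le1/2$, where $K$ is an absolute constant. This difference annihilates constants, and $\|f-f(\mathbf 0)\|\le2|f|_*$. So there is $\varepsilon>0$, depending only on $\kappa$, such that

$$|Q(u)f|_*\le\tfrac{1+\kappa}2|f|_*\qquad\text{whenever }\operatorname{dist}(u,\mathcal K)<\varepsilon.$$

The operator $Q(u)-\mathrm{Id}$ also annihilates constants. Hence (10) converges uniformly on this neighborhood of $\mathcal K$. It follows that $\varphi(w)$ is holomorphic there, with a bound depending only on $\xi$, $p$ and $w$. By Cauchy's estimate again, its derivative is bounded and Lipschitz on the convex set $\mathcal K$.

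*Step 3: analyticity in the positions.* Let $\Psi$ be a stationary Poisson network. Add links $0,\dots,n$ at $z=(z_0,\dots,z_n)$, where link $0$ is now free to move as well. Let $D(\Psi)\subset Z^{n+1}$ be the set on which no transmitter coincides with a receiver. It is open, connected and of full measure, because its complement is a locally finite union of closed submanifolds of codimension two.

Almost surely, $u(z)\in\mathcal K$ for every $z\in D(\Psi)$. Near any such $z$, all distances indexed by $\mathcal E$ are bounded away from zero. A small complex change of $z$ therefore multiplies all their squares by factors uniformly close to one.

By (1), the couplings $u_e$ then extend holomorphically to a common complex neighborhood of $z$, on which $|u_e|\le2u_e(z)$. So $z\mapsto u(z)$ is analytic with values in $\ell^1$. By Step 2,

$$J(z,\Psi)=\det\frac{\partial W_n}{\partial(z_1,\dots,z_n)}$$

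is real-analytic on $D(\Psi)$.

*Step 4: moving the links into a hole.* For an integer $m\ge1$ and a point $c$, consider the event that $\Psi$ has no transmitter within distance $m$ of $c$, and that its transmitters satisfy

$$\sum_X\|X-c\|^{-\alpha}\le\frac{4\pi\lambda m^{2-\alpha}}{\alpha-2}.$$

By independence and Markov's inequality, this event has probability at least $\frac12e^{-\lambda\pi m^2}$. By ergodicity, almost surely it occurs for every $m$ at some $c_m\in\mathbb Z^2$.

Lemma 4 provides a finite network $z^\circ$ whose Jacobian determinant $J^\circ$ is nonzero. Translate all of it, including link $0$, by $c_m$. Split $u=(u_{\rm in},u_{\rm out})$ into the couplings among the added links and the couplings between them and $\Psi$.

Translation changes neither $u_{\rm in}$ nor its derivatives in $z$. At a large distance $s$, a coupling and its gradient are $O(s^{-\alpha})$. Also, each receiver is at distance $r$ from its transmitter. Hence $u_{\rm out}$ and its first derivatives in $z$ tend to zero in $\ell^1$ as $m\to\infty$.

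At $u_{\rm out}=0$, the added links evolve exactly as the finite network. The chain rule and the derivative bounds of Step 2 now give

$$J(z^\circ+c_m,\Psi)\to J^\circ\ne0.$$

So almost surely $J(\cdot,\Psi)$ does not vanish identically. By Step 3 it is nonzero almost everywhere.

*Step 5: returning to the observed link.* By Fubini's theorem, almost every $z_0$ has the following property: almost surely, $J\ne0$ for almost every $(z_1,\dots,z_n)$. Rotations and translations preserve the law of $\Psi$, and they preserve $J$ when applied to $z$ and $\Psi$ together. The property therefore holds for every $z_0$, including the position fixed in Section II.

The multivariate Mecke equation [16] states that, for nonnegative measurable $G$,

$$\mathbb E\sum_{z_1,\dots,z_n\in\Phi}^{\ne}G\big(z_1,\dots,z_n;\Phi\setminus\{z_1,\dots,z_n\}\big)=\Big(\frac\lambda{2\pi}\Big)^n\int_{Z^n}\mathbb E\,G(z_1,\dots,z_n;\Psi)\,dz.$$

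With $G=\mathbb 1\{J=0\}$ the right side vanishes, which proves the first claim of (i). The second follows from the inverse function theorem, after enlarging the set of interferers to at least three.

Finally, let $\mathcal N\subset\mathbb R^{3n}$ be a null Borel set and take $G=\mathbb 1\{W_n\in\mathcal N\}$. The right side again vanishes, since $J\neq0$ almost everywhere. Every term on the left equals $\mathbb 1\{W_n(\Phi)\in\mathcal N\}$. Thus $\mathbb P(W_n(\Phi)\in\mathcal N)=0$, which proves (ii). ∎

### G. Proof of Theorem 4

For (i), Remark 1 shows that the number of deliveries is a sufficient statistic for $\Phi$. It takes at most $T+1$ values.

Parts (ii) and (iii) follow the familiar rule of $\frac12\log T$ per identifiable parameter [17]. We verify the required bounds directly.

*Lower bounds.* In both cases $W_n=W_n(\Phi)$ has a density on $[0,1]^{3n}$, by Lemma 4 and Theorem 3 respectively. Its empirical version $\hat W_n$ is a function of $Y_T$, and $\mathbb E\|\hat W_n-W_n\|^2=O(1/T)$.

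Put $m=\lceil\sqrt T\rceil$, and let $\mathsf H$ denote entropy. Then

$$I(\Phi;Y_T)\ge\mathsf H(\lfloor mW_n\rfloor)-\mathsf H\big(\lfloor mW_n\rfloor-\lfloor m\hat W_n\rfloor\big).$$

The last term is $O(1)$, since it is the entropy of an integer vector with bounded second moment. Rényi [18] proved that a bounded random vector $W$ with a density on $\mathbb R^k$ satisfies $\mathsf H(\lfloor mW\rfloor)/\log m\to k$. Therefore

$$\liminf_{T\to\infty}\frac{I(\Phi;Y_T)}{\log T}\ge\frac{3n}2.$$

In the infinite network $n$ is arbitrary, which proves (iii).

*Upper bound in (ii).* The complete record determines $Y_T$. It is itself a function of the blocking marks $B^{(T)}$ of the first $T$ slots and of other marks that are independent of $(\Phi,B^{(T)})$. It therefore suffices to bound $I(\Phi;B^{(T)})$.

Cover $(\mathcal W\times S^1)^n$ by a net of mesh $T^{-1/2}$ with $O(T^{3n/2})$ points. Clip the couplings of each net point to $[1/T,1-1/T]$. Since $\alpha>2$, both $\sqrt{h_{ij}}$ and $\sqrt{1-h_{ij}}$ are Lipschitz in the positions. So a true coupling $h$ and the corresponding clipped coupling $h'$ at the nearest net point satisfy

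$$|\sqrt h-\sqrt{h'}|+|\sqrt{1-h}-\sqrt{1-h'}|=O(T^{-1/2}).$$

Because $h'\ge1/T$ and $1-h'\ge1/T$, the divergence between the two Bernoulli laws is at most

$$(h-h')^2\Big(\frac1{h'}+\frac1{1-h'}\Big)=O(1/T).$$

There are $n(n+1)T$ blocking marks, independent given $\Phi$. Hence the divergence of their conditional law from the uniform mixture over the net is at most $\frac{3n}2\log T+O(1)$, uniformly in $\Phi$. Mutual information is at most the mean divergence from any fixed law, which completes the proof. ∎
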